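# What Is a Generation–Verification Gap Worth? Exact Minimax Evaluation of LLMs with $k$ Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that recognizes the better of two solutions should be cheaper to evaluate, and recent work uses its pairwise verdicts as control variates. We determine how much variance a given verification ability removes, and which pairs should be compared. Let $\sigma^2$ be the variance of a response's score, and let $\Delta$ be the score gained by keeping the judge's choice of two responses. With one graded response and $k$ comparisons per problem, the minimax variance is exactly
$$\sigma^2-\frac{3k}{k+2}\,\Delta^2 .$$
The minimum is over all adaptive protocols. The maximum is over all judges, including noisy and intransitive ones. The formula holds for general metrics throughout the interior of the feasible range, and for an accuracy $\theta$ when $3\Delta<\min(\theta,1-\theta)$. A non-adaptive design and an unbiased estimator with no tuning parameters attain it. We also find the sharp constants when the budget is pooled across problems and when the evaluator chooses which response to grade.

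## 1 Introduction

Grading mathematical reasoning can cost far more than generating it. A proof may need an expert reader, whereas a model can compare two proofs in one call. Models are also often better at judging solutions than at producing them. Song et al. (2024) measure this *generation–verification gap* by the score gained when the judge reweights the model's responses.

Dong et al. (2026a) propose to turn the gap into statistical efficiency. The target model compares two auxiliary solutions to a problem $X$, and the resulting signal $Z$ serves as a control variate for the score $A$ of its own response. They prove a strict variance reduction when $\mathbb E[A\mid X,Z]\ne\mathbb E[A\mid X]$, and they interpret this condition as a nonzero gap. Their analysis fixes the comparisons in advance and does not relate the size of the reduction to the size of the gap. This raises a question: *if the judge's choice between two responses raises the score by $\Delta$, how much variance are $k$ comparisons guaranteed to remove, and how should they be spent?*

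The design space is large. An evaluator can run a knockout, sort a few responses, repeat doubtful comparisons, or search for a well-matched opponent. We show that none of these improves the guarantee of the *star* design, which compares the graded response with $k$ fresh responses from the same model.

We make three contributions.

1. **An optimal design.** When the judge follows a latent ordering, every adaptive protocol with $k$ comparisons per problem can be simulated from ranked sets of size $k+1$ (Theorem 4.2). If the graded response is fixed in advance, the star dominates all such protocols at every sample size and for every loss.

2. **The exact value of the gap.** Over all judges, $k$ comparisons remove exactly $3k\Delta^2/(k+2)$ of variance in the worst case (Theorem 4.6). Comparisons involving only auxiliary opponents guarantee nothing, even with a flawless judge (Proposition 3.1).

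3. **The value of further freedom.** Pooling the budget changes the distance to the limit $\sigma^2-3\Delta^2$ from about $6\Delta^2/k$ to $(9\pi^2/16)\Delta^2/k$ (Theorem 4.8). For small gaps, choosing the graded response adds nothing for general metrics. For accuracy it multiplies the gain by $1/(4\theta(1-\theta))$ (Theorem 4.9).

### 1.1 Related Work

**Efficient LLM Evaluation.** Control variates and prediction-powered inference yield gains governed by the association between a given proxy and the score (Angelopoulos et al., 2023; Zhou et al., 2025; Chen et al., 2026). Active methods decide which items receive labels or preferences (Zrnic and Candès, 2024; Dong et al., 2026b). Recent work also studies the label cost of estimating best-of-$n$ curves from verifier rankings (Sarkar and Baichoo, 2026; arXiv:2612.50684). In these works the proxy, the pair or the ranking is given. We optimize over the comparisons themselves.

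**Ranked Set Sampling.** Improving an expensive mean by cheap ranking goes back to McIntyre (1952). For a judge that follows an ordering, the star is the judgment post-stratification of MacEachern et al. (2004). The factor $k/(k+2)$ appears in Takahasi and Wakimoto (1968) as the largest fraction of variance that balanced ranked sets of size $k+1$ can remove. Dell and Clutter (1972) treat ranking errors, and Chen et al. (2006) study Neyman allocation across ranks for proportions. These results concern prescribed ranking schemes. To our knowledge, optimality over all adaptive comparison protocols is new, as are the minimax values.

**Tournaments and Sequential Estimation.** Our upper bounds use the circular-triad identity of Kendall and Babington Smith (1940) and the score condition of Landau (1953). For a perfect ranker, the limiting inequality $3\Delta^2\le\sigma^2$ is Plackett's (1947) bound on the mean range of two observations. Our pooled design allocates samples in proportion to an estimated standard deviation, as in Bayesian sequential estimation (Bickel and Yahav, 1968).

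## 2 Problem Set-up

Problems $X_1,\dots,X_N$ are i.i.d., and each determines its ground truth $G$. Given a problem, all responses are independent, and those from one model are identically distributed. A response $Y$ has score $A=\phi(Y,G)$. For the target model, write
$$\theta=\mathbb E A,\qquad \sigma^2=\operatorname{Var}A .$$

A comparison of two responses $y,y'$ to the same problem returns $V(y,y')=1$ if $y$ is preferred and $-1$ otherwise. Calls are independent given the texts. The order of presentation is randomized and ties are broken by a coin, so $V(y,y')$ and $-V(y',y)$ have the same law. We assume nothing else about the judge, which may be the target model itself.

**Definition 2.1 (Gap).** For two independent target responses $Y,Y'$ to the same problem, the gap is
$$\Delta=\mathbb E[\text{score of the preferred response}]-\theta=\mathbb E[A\,V(Y,Y')].$$

The second equality holds because the preferred response has score $(A+A')/2+V(A-A')/2$.

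A *protocol* draws responses from the target and any auxiliary models, requests comparisons, and grades one target response per problem. It may randomize, move between problems, and adapt to all earlier verdicts and grades. It does not otherwise read the texts. Appendix A.7 shows that this last restriction does not affect our minimax results.

An *instance* $P$ specifies the problem distribution, the models, the metric and the judge. We study two classes of instances: *general metrics*, where $A$ is real with finite variance, and *accuracy*, where $A\in\{0,1\}$.

**Definition 2.2 (Minimax Variance).** Let $\mathcal P_\delta$ consist of the instances in the class whose mean, variance and gap are each within $\delta$ of $(\theta,\sigma^2,\Delta)$. Set
$$R=\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \inf_{\text{protocol},\ \hat\theta}\ \sup_{P\in\mathcal P_\delta}N\,\mathbb E_P\big(\hat\theta-\theta(P)\big)^2 .$$
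We consider three versions.

| Value | Comparisons | Graded response |
|---|---|---|
| $R_k$ | at most $k$ per problem | the first one drawn |
| $R_k^{\rm pool}$ | at most $kN$ in total | the first one drawn |
| $R_k^{\rm sel}$ | at most $k$ per problem | chosen by the protocol |

All our lower bounds also hold with $\liminf$ in place of $\limsup$. Throughout, $k\ge1$ and
$$\kappa=\frac{3k}{k+2}.$$

## 3 Method

### 3.1 Which Pairs Carry Information

A gap does not make every comparison useful.

**Proposition 3.1 (Auxiliary Comparisons).**

(a) Suppose that, given $X$, the signals $Z_1,\dots,Z_{M+1}$ are i.i.d. and independent of the graded response. Then $\mathbb E[A\mid X,Z_1]=\mathbb E[A\mid X]$. For any fixed bounded $f$, the one-step score $A-f(X,Z_1)+M^{-1}\sum_{j\ge2}f(X,Z_j)$ has variance
$$\sigma^2+(1+1/M)\,\mathbb E\operatorname{Var}\big(f(X,Z_1)\mid X\big).$$

(b) There is a family of accuracy instances, indexed by $\theta\in(0,1)$, whose judge is transitive and never prefers an incorrect response to a correct one. In this family, the verdicts involving at least one auxiliary response are jointly independent of the target's responses and have a law free of $\theta$.

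Part (a) applies to the protocol of Dong et al. (2026a) whenever the graded response and the auxiliary signals come from independent calls. Their condition for a strict gain then fails, whatever the gap. Part (b) shows that comparing the graded response with another model's responses does not secure a gain either.

We therefore compare the graded response with $k$ fresh responses *from the target model*. Let $V_1,\dots,V_k$ be its verdicts, $\bar V$ their mean, and $S$ its number of wins.

**Proposition 3.2 (Moments of the Star).** Let $\varrho(X)$ be the conditional probability that the three verdicts among three target responses form a cycle. For every judge,
$$\mathbb E[\bar V\mid X]=0,\qquad \operatorname{Cov}(A,\bar V)=\Delta,\qquad \mathbb E[\bar V^2\mid X]=\frac{k+2-4(k-1)\varrho(X)}{3k}\le\frac1\kappa .$$
In particular, $3\Delta^2\le\sigma^2$.

The mean of this control variate is known by symmetry, so no Monte Carlo step is needed. At a given gap, cycles only lower its variance.

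### 3.2 Star Estimator

**Algorithm 1 (Star Estimator).**

1. On each problem $i$, draw $k+1$ target responses and grade the first, obtaining $A_i$.
2. Compare the first response with each of the others, obtaining $\bar V_i$.
3. Let $\hat\Delta_{-i}$ be the unbiased sample covariance of $(A_j,\bar V_j)_{j\ne i}$.
4. Output $\hat\theta^{\rm star}=N^{-1}\sum_i\big(A_i-\kappa\hat\Delta_{-i}\bar V_i\big)$.

**Proposition 3.3 (Finite-Sample Guarantee).** For every instance and every $N\ge3$, the estimator $\hat\theta^{\rm star}$ is unbiased and
$$N\operatorname{Var}\hat\theta^{\rm star}\le\sigma^2-\kappa\Delta^2+\frac{6\sigma^2}{N-2}.$$
Moreover, $\sqrt N(\hat\theta^{\rm star}-\theta)$ is asymptotically normal, with variance $\operatorname{Var}(A-\kappa\Delta\bar V)\le\sigma^2-\kappa\Delta^2$.

**Remark 3.4.** The last term in the bound is the cost of estimating $\Delta$, and it disappears if $\Delta$ is known. The method is meant for settings where grading is the bottleneck. If grading is free, one should grade the extra responses instead.

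## 4 Theoretical Analysis

We first treat judges that follow an ordering. These turn out to be least favorable, which gives the minimax value. We then relax the two restrictions on the protocol in turn.

### 4.1 Optimality of the Star

**Definition 4.1 (Consistent Instance).** An instance is *consistent* if every response has a latent merit $U$, uniform on $[0,1]$ given $X$, and the judge always prefers the larger merit.

For such an instance, let $Q(\cdot\mid u)$ be the law of $A$ given $U=u$, and let $\mu(u)$ be its mean. Then $\Delta=\int_0^1(2u-1)\mu(u)\,du$. For $s=0,\dots,k$, put
$$B_s(u)=\binom ks u^s(1-u)^{k-s},\qquad Q_s=(k+1)\int_0^1B_s(u)\,Q(\cdot\mid u)\,du .$$
Under the star, $S$ is uniform on $\{0,\dots,k\}$, and $Q_s$ is the law of $A$ given $S=s$. Let $\mu_s$ and $v_s$ be the mean and variance of $Q_s$. A *ranked draw at $s$* is an independent sample from $Q_s$.

**Theorem 4.2 (Simulation).** Consider any protocol with at most $k$ comparisons and one grade per problem. There is a simulator, not depending on the instance, that makes $N$ adaptively chosen ranked draws and reproduces the law of the protocol's transcript in every consistent instance.

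If the graded response is fixed in advance, the ranks can be taken i.i.d. uniform. The transcript can then be generated from the star data $(S_i,A_i)_{i\le N}$ alone.

Call $Q$ *regular* if it is supported on a finite set of at least two points, each with probability bounded below uniformly in $u$.

**Corollary 4.3 (Efficiency Bounds).** Let $Q$ be regular, and fix any uniform neighborhood of $Q$. For any sequence of protocols as in Theorem 4.2, the lower limit of $N$ times the maximal mean squared error over that neighborhood is at least
$$\frac1{k+1}\sum_s v_s\quad\text{(graded response fixed)},\qquad \Big(\frac1{k+1}\sum_s\sqrt{v_s}\Big)^2\quad\text{(graded response chosen)}.$$

The first bound is attained at $Q$ by averaging $A-\mu_S+(k+1)^{-1}\sum_s\mu_s$. This average is unbiased in every consistent instance.

**Remark 4.4 (The Best-of-$n$ Curve).** Let $a_n=\int_0^1 nu^{n-1}\mu(u)\,du$ be the best-of-$n$ score. The integral of $\mu$ against the $r$th shifted Legendre polynomial is
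$$\lambda_r=\sum_{j=0}^r(-1)^{r-j}\binom rj\binom{r+j}{j}\frac{a_{j+1}}{j+1}.$$
The operator $\mu\mapsto\sum_s\mu_sB_s$ has these polynomials as eigenfunctions. Its eigenvalues are $\frac{k!\,(k+1)!}{(k-r)!\,(k+r+1)!}$ for $r\le k$ and zero otherwise (Derriennic, 1981). Hence the first bound equals
$$\sigma^2-\sum_{r=1}^k\frac{(2r+1)\,k!\,(k+1)!}{(k-r)!\,(k+r+1)!}\,\lambda_r^2 .$$
The best possible gain is thus determined by $a_1,\dots,a_{k+1}$. Since $\lambda_1=\Delta$, the first term of the sum is $\kappa\Delta^2$.

### 4.2 Exact Minimax Variance

**Assumption 4.5.** The gap is positive. For general metrics, $3\Delta^2<\sigma^2$. For accuracy, $3\Delta<\min(\theta,1-\theta)$.

By Proposition 3.2, the condition for general metrics excludes only the boundary of the feasible range. For an accuracy $\theta\ge1/2$, the condition says that best-of-two removes less than a third of the errors.

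**Theorem 4.6 (Value of $k$ Comparisons).** Under Assumption 4.5, in both classes and for every $k\ge1$,
$$R_k=\sigma^2-\frac{3k}{k+2}\,\Delta^2 .$$
Algorithm 1 attains this value.

**Remark 4.7.** The lower bound survives two natural advantages.

- In consistent instances, the law of the verdicts is free of the unknown parameter. Knowing that law, as Dong et al. (2026a) assume, therefore does not help.
- Knowing that the judge is flawless does not help for accuracy. The hard instances have increasing $\mu$, so they can be realized as $A=\mathbf 1\{\xi\le\mu(U)\}$, where $\xi$ is a uniform difficulty attached to the problem. The judge then never prefers an incorrect response to a correct one, and $\Delta$ equals pass@2 minus pass@1.

### 4.3 Pooling the Budget

A response that wins about half of its comparisons is harder to locate than one that wins nearly all of them. A pooled budget can exploit this.

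**Theorem 4.8 (Pooled Budget).** Under Assumption 4.5, in both classes, as $k\to\infty$,
$$R_k^{\rm pool}=\sigma^2-3\Delta^2+\Big(\frac{9\pi^2}{16}+o(1)\Big)\frac{\Delta^2}{k}.$$
For accuracy, every $k\ge1$ satisfies
$$R_k^{\rm pool}\ge\sigma^2-3\Delta^2+\frac{9\pi^2}{16}\cdot\frac{\Delta^2}{k+3}.$$

For comparison, $R_k=\sigma^2-3\Delta^2+6\Delta^2/(k+2)$. To match the star, the best pooled protocol asymptotically needs a fraction $3\pi^2/32\approx0.925$ of its comparisons.

### 4.4 Choosing the Graded Response

**Theorem 4.9 (Selection).**

(a) For general metrics with $\Delta>0$ and $\sigma^2\ge3\Delta^2(k+3)/(k+2)$, we have $R_k^{\rm sel}=R_k$.

(b) For accuracy with $\theta\in(0,1)$, as $\Delta\downarrow0$,
$$R_k^{\rm sel}=\theta(1-\theta)-\frac{3k}{k+2}\cdot\frac{\Delta^2}{4\theta(1-\theta)}+O(\Delta^3).$$
The implied constant depends only on $\theta$.

**Remark 4.10.** The mean of a binary score determines its variance, so the verdicts also indicate where grades are most variable. The protocol for (b) leans toward the loser of its first comparison when $\theta>1/2$, and toward the winner when $\theta<1/2$.

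Suppose all problems are equally difficult and the judge prefers a correct response to an incorrect one with probability $q$. Then $\Delta=\theta(1-\theta)(2q-1)$. To leading order, the fraction of variance removed is $\kappa(q-\frac12)^2$, whatever the accuracy.

## 5 Numerical Illustration

The following values come from the formulas above. We report no model experiments. Take $\theta=1/2$ and $\Delta=0.15$, which corresponds to $q=0.8$ in Remark 4.10. Entries are percentages of variance removed in the worst case.

| $k$ | 1 | 2 | 4 | 8 | 16 | $\infty$ |
|---|---|---|---|---|---|---|
| Star (exact) | 9.0 | 13.5 | 18.0 | 21.6 | 24.0 | 27.0 |
| Any pooled protocol (at most) | 14.6 | 17.1 | 19.9 | 22.5 | 24.4 | 27.0 |

Two comparisons deliver half of the limiting gain, and eight deliver four fifths. Selection matters most on nearly saturated or very hard benchmarks. At $\theta=0.95$ it multiplies the leading-order gain by about $5.3$.

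## 6 Conclusion

A best-of-two gain of $\Delta$ guarantees a variance reduction of exactly $3k\Delta^2/(k+2)$. It is obtained by comparing the graded response with fresh responses from the same model.

Three cases remain open. For accuracy with $3\Delta>\min(\theta,1-\theta)$, Proposition 3.3 and Corollary 4.3 still apply, but we do not determine the minimax value. With pooling, and with selection for accuracy, we obtain sharp leading terms rather than exact values. Finally, several graded responses on one problem could share opponents, which our model excludes.

## Impact Statement

These results help evaluators decide whether comparisons are worth their cost. The star estimator remains unbiased under a biased judge, but it inherits any bias in the grades.

## Appendix A: Omitted Proofs

**Preliminaries.** We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let a smooth submodel, indexed by $|t|\le t_0$, have $\theta(t)=\theta+t\dot\theta$ and Fisher information at most $NI$. For a smooth prior that vanishes at $\pm t_0$ and has finite Fisher information $I_0$, every estimator has Bayes risk at least
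$$\frac{\dot\theta^2}{NI+I_0}.\tag{A.1}$$
We always let $N\to\infty$ and then $t_0\downarrow0$.

We also use the identity
$$\operatorname{Var}U=\frac{\mathbb E[U(1-U)]}{a+b}\qquad\text{for }U\sim\operatorname{Beta}(a,b).\tag{A.2}$$
Both sides equal $ab/((a+b)^2(a+b+1))$.

### A.1 Proofs for Section 3

**Proposition 3.1.** In (a), conditional independence gives the first claim. Given $X$, the correction is independent of $A$, has mean zero, and has variance $(1+1/M)\operatorname{Var}(f\mid X)$. This gives the variance formula.

In (b), let target responses be correct with probability $\theta$ and auxiliary responses with probability $1/2$, on every problem. Let the judge use the order
$$\text{correct auxiliary}\succ\text{correct target}\succ\text{incorrect target}\succ\text{incorrect auxiliary},$$
with independent uniform merits breaking ties inside each tier. Every verdict involving an auxiliary response is a function of the auxiliary responses alone. ∎

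**Proposition 3.2.** The mean vanishes by symmetry, and the covariance follows from Definition 2.1.

Among three responses, compare each pair once and set $V_{ji}=-V_{ij}$. The sum
$$V_{12}V_{13}+V_{21}V_{23}+V_{31}V_{32}$$
equals $-3$ on a cycle and $1$ otherwise. By exchangeability, $\mathbb E[V_1V_2\mid X]=(1-4\varrho(X))/3$. Substituting this into
$$\mathbb E[\bar V^2\mid X]=\tfrac1k+\big(1-\tfrac1k\big)\mathbb E[V_1V_2\mid X]$$
gives the formula. Cauchy–Schwarz gives $\kappa\Delta^2\le\sigma^2$, and we let $k\to\infty$. ∎

**Proposition 3.3.** Put $D_i=A_i-\theta$ and $w=\mathbb E\bar V^2\le1/\kappa$. Expanding the sample covariance gives
$$\hat\theta^{\rm star}-\theta=\frac1N\sum_i(D_i-\kappa\Delta\bar V_i)-\kappa T_2+\kappa T_3 .$$
Here $T_2$ is the average of $\bar V_i(D_j\bar V_j-\Delta)$ over ordered distinct pairs. Likewise, $T_3$ is the average of $\bar V_iD_j\bar V_l$ over ordered distinct triples.

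Every summand is a product of centered functions of distinct problems. It therefore has mean zero, and two summands are orthogonal unless they involve the same set of problems. By Cauchy–Schwarz and $|\bar V|\le1$,
$$\mathbb ET_2^2\le\frac{2w\sigma^2}{N(N-1)},\qquad \mathbb ET_3^2\le\frac{6w^2\sigma^2}{N(N-1)(N-2)} .$$
Also,
$$\operatorname{Var}(D-\kappa\Delta\bar V)=\sigma^2-2\kappa\Delta^2+\kappa^2\Delta^2w\le\sigma^2-\kappa\Delta^2.$$
Since $\kappa w\le1$ and $\kappa\le3$, the two remainders add at most
$$\frac{6\sigma^2}{N-1}+\frac{6\sigma^2}{(N-1)(N-2)}=\frac{6\sigma^2}{N-2}$$
to $N\operatorname{Var}\hat\theta^{\rm star}$. They are $o_p(N^{-1/2})$, so the central limit theorem gives the last claim. ∎

### A.2 Proof of Theorem 4.2

**Proof sketch.** At most $k$ other responses can be connected to the graded one by comparisons. The likelihood of any list of verdicts is therefore a nonnegative combination of $B_0,\dots,B_k$. Its coefficients serve as the simulator's transition probabilities.

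**Step 1: Likelihoods.** Fix a problem, a marked response, and a list $\nu$ of at most $k$ comparisons with specified verdicts. Let $w_\nu(u)$ be the probability of those verdicts given that the marked response has merit $u$.

In the graph of comparisons, the component of the marked response has at most $k+1$ vertices. The other components contribute a factor that does not depend on $u$. Pad the marked component with unused responses until it has exactly $k+1$ vertices.

The event specified on this component is a disjoint union of linear orders. An order that places exactly $s$ responses below the marked one has conditional probability $u^s(1-u)^{k-s}/(s!\,(k-s)!)$. Hence
$$w_\nu=\sum_{s=0}^kc_{\nu,s}B_s,\qquad c_{\nu,s}\ge0,$$
and the coefficients do not depend on the instance.

Suppose $\nu$ has fewer than k comparisons, and let $\nu^+,\nu^-$ extend it by the two outcomes of one more comparison. Then $w_\nu=w_{\nu^+}+w_{\nu^-}$. The $B_s$ are linearly independent, so
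$$c_{\nu,s}=c_{\nu^+,s}+c_{\nu^-,s}.\tag{A.3}$$

**Step 2: The Simulator.** Run the protocol. Answer its requests on each problem as follows, using independent randomness for different problems.

- Before the grade, answer comparisons using simulated uniform merits.
- When a grade is requested, mark that response and discard the simulated merits. Let $\nu_0$ be the current list. Choose $s$ with probability $c_{\nu_0,s}/C$, where $C=\sum_jc_{\nu_0,j}$. Return a ranked draw at $s$.
- Afterwards, move from the current list $\nu$ to $\nu^\pm$ with probability $c_{\nu^\pm,s}/c_{\nu,s}$. These probabilities sum to one by (A.3).

**Step 3: Equality of Laws.** Condition on the protocol's own randomness, so that each request is determined by the earlier answers. In both experiments, the law of the complete transcript is then a product of one factor per problem.

Consider a problem with final list $\nu$ and grade $a$. The verdicts before the grade have probability $\int w_{\nu_0}=C/(k+1)$, and the later transition probabilities telescope. The simulated factor is therefore
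$$\frac{C}{k+1}\sum_s\frac{c_{\nu_0,s}}{C}\,Q_s(da)\,\frac{c_{\nu,s}}{c_{\nu_0,s}}=\int_0^1w_\nu(u)\,Q(da\mid u)\,du .$$
Terms with $c_{\nu_0,s}=0$ are omitted, since they also have $c_{\nu,s}=0$. The right side is the factor in the real experiment, because the other merits are independent of the marked pair $(U,A)$.

If the graded responses are fixed in advance, we may request all grades first. Then $w_{\nu_0}=1=\sum_sB_s$, so the ranks are i.i.d. uniform. ∎

### A.3 Proof of Corollary 4.3

Fix numbers $d_0,\dots,d_k$. The Gram matrix of the $B_s$ is invertible. So for each support point $a$ there is a unique polynomial $h_a$ of degree at most $k$ with
$$(k+1)\int_0^1B_sh_a=d_s(a-\mu_s)\,Q_s(a),\qquad s=0,\dots,k .$$
The right sides sum to zero over $a$, so $\sum_ah_a=0$. By regularity,
$$Q^t(a\mid u)=Q(a\mid u)+t\,h_a(u)$$
is a probability kernel in the given neighborhood for small $t$.

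In this submodel,
$$Q^t_s(a)=Q_s(a)\{1+td_s(a-\mu_s)\},\qquad \dot\theta=\frac1{k+1}\sum_sd_sv_s .$$
A ranked draw at $s$ has Fisher information $d_s^2v_s+O(|t|)$. By Theorem 4.2, it suffices to bound the risk of procedures based on $N$ ranked draws.

For a fixed graded response, take $d_s=1$. The ranks are uniform, so the information per draw is $(k+1)^{-1}\sum_sv_s+O(|t|)$.

For a chosen graded response, take $d_s=v_s^{-1/2}$. Every draw then has information $1+O(|t|)$. By the chain rule, the total is $N(1+O(|t|))$ however the ranks are chosen.

In both cases, (A.1) gives the claim. ∎

### A.4 Proofs of Theorem 4.6 and Theorem 4.9(a)

Proposition 3.3 gives $R_k^{\rm sel}\le R_k\le\sigma^2-\kappa\Delta^2$. It remains to prove the lower bounds.

**Step 1: Linear Instances.** Consider a consistent instance with variance $\sigma^2$ and
$$\mu(u)=\theta+3\Delta(2u-1).\tag{A.4}$$
Its mean is $\theta$ and its gap is $\Delta$. Given $S=s$, the merit is $\operatorname{Beta}(s+1,k-s+1)$. Since $\operatorname{Var}(2S-k)=k(k+2)/3$,
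$$\mu_s=\theta+3\Delta\,\frac{2s-k}{k+2},\qquad \operatorname{Var}\mu_S=\kappa\Delta^2,\qquad \frac1{k+1}\sum_sv_s=\sigma^2-\kappa\Delta^2 .\tag{A.5}$$

**Step 2: Accuracy.** Take $Q(\cdot\mid u)=\operatorname{Bernoulli}(\mu(u))$. This kernel is regular by Assumption 4.5. Corollary 4.3 and (A.5) give the lower bound.

**Step 3: General Metrics.** Take $A=\mu(U)+\epsilon\sqrt{\sigma^2-3\Delta^2}$, where $\epsilon$ is an independent random sign.

To make the kernel regular, round $A$ to a grid of mesh $\eta$ in a fixed bounded interval. Then, with probability $\eta$, replace it by a uniform grid point. As $\eta\downarrow0$, the mean, variance, gap and all $v_s$ converge to their original values.

For any $\delta>0$, the modified instance therefore lies in $\mathcal P_{\delta/2}$ once $\eta$ is small. Apply Corollary 4.3 and let $\eta\downarrow0$. This proves Theorem 4.6.

**Step 4: Equalizing the Ranks.** For Theorem 4.9(a), take $A=\mu(U)+\epsilon\sqrt{g(U)}$, where
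$$g(u)=\sigma^2-\kappa\Delta^2-\frac{36\Delta^2u(1-u)}{k+2}.$$
The hypothesis says exactly that $g\ge0$. By (A.2), every $s$ satisfies
$$v_s=\mathbb E[g(U)\mid S=s]+36\Delta^2\operatorname{Var}(U\mid S=s)=\sigma^2-\kappa\Delta^2 .$$
Thus $\operatorname{Var}A=\sigma^2$, and the two bounds in Corollary 4.3 coincide. Regularize as in Step 3. ∎

### A.5 Proof of Theorem 4.8

**Proof sketch.** For the lower bound, we generate the grade from a few hidden comparisons. The information lost then reduces to the variance of a Beta posterior. For the upper bound, we allocate comparisons in two stages and use Landau's condition to handle arbitrary judges.

**Step 1: The Hard Instance.** Use a consistent instance. Give each response $L$ hidden independent uniforms $U'_1,\dots,U'_L$, and put
$$H=\frac1L\sum_j\operatorname{sign}(U-U'_j).$$

- For accuracy, take $L=1$ and $A\sim\operatorname{Bernoulli}(\theta+3\Delta H)$.
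- For general metrics, choose $L$ so that $\sigma_1^2=\sigma^2-3\Delta^2(L+2)/L\ge0$. Take $A=\theta+3\Delta H+\sigma_1\epsilon$.

In both cases $A$ takes finitely many values, has variance $\sigma^2$, and satisfies (A.4). Put $v=\sigma^2-3\Delta^2$, and note that $v\ge6\Delta^2/L$.

Tilt the joint law of $(U,U',A)$ by the factor $1+t(A-\mu(U))$. The merit remains uniform, and $\dot\theta=v$. The likelihood score of one graded response is
$$\ell_t=\frac{A-\mu(U)}{1+t(A-\mu(U))},\qquad \mathbb E_t\ell_t^2=v+O(|t|).$$

**Step 2: Revealing the Components.** Condition on the protocol's randomness. Let $K_i$ be the number of other responses in the final comparison component of the graded response on problem $i$. Then $\sum_iK_i\le kN$.

Reveal the linear order of the merits in each such component, together with the graded response's $L$ hidden uniforms. Let $\mathcal O$ consist of these orders and the transcript.

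Each value of $\mathcal O$ fixes the components. It specifies their orders, the grades, and an event concerning only responses outside them. So the graded merits $U_i$ are independent given $\mathcal O$.

At $t=0$, the grade carries no information about $U_i$ beyond the revealed order. Hence $U_i$ has a conditional Beta law whose parameters sum to $K_i+L+2$. For general $t$, its conditional density changes by a factor $1+O(|t|)$, uniformly in $\mathcal O$. By (A.2),
$$\operatorname{Var}_t(U_i\mid\mathcal O)\ge(1-O(|t|))\,\frac{\mathbb E_t[U_i(1-U_i)\mid\mathcal O]}{K_i+L+2}.$$
Cauchy–Schwarz and $\int_0^1\sqrt{u(1-u)}\,du=\pi/8$ give
$$\frac1N\sum_i\mathbb E_t\frac{U_i(1-U_i)}{K_i+L+2}\ge\frac{(\pi/8)^2}{k+L+2}.$$

**Step 3: The Lower Bound.** The likelihood score of $\mathcal O$ is $\mathbb E_t[\sum_i\ell_{t,i}\mid\mathcal O]$. Its Fisher information is therefore
$$N\,\mathbb E_t\ell_t^2-\sum_i\mathbb E_t\operatorname{Var}_t(\ell_{t,i}\mid\mathcal O).$$
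For fixed $A$, the derivative of $\ell_t$ in $U$ is $-6\Delta(1+O(|t|))$. Hence
$$\operatorname{Var}_t(\ell_{t,i}\mid\mathcal O)\ge36\Delta^2(1-O(|t|))\operatorname{Var}_t(U_i\mid\mathcal O).$$
By Step 2, the information is at most $N(v-e+O(|t|))$, where
$$e=\frac{9\pi^2}{16}\cdot\frac{\Delta^2}{k+L+2}<v .$$
Now (A.1) gives $R_k^{\rm pool}\ge v^2/(v-e)\ge v+e$. This proves both lower bounds.

**Step 4: A Two-Stage Protocol.** Let the instance be arbitrary and let $k$ be large. Put $k_0=\lceil\sqrt k\rceil$, $k_1=k-k_0-1$ and $\eta=k_0^{-1/8}$. Define
$$b_i=\mathbb E[V(Y_i,Y')\mid X_i,Y_i].$$

First compare $Y_i$ with $k_0$ fresh target responses, obtaining the mean verdict $\hat b_i$. Set
$$r_i=\sqrt{1-\hat b_i^2}+\eta,\qquad n_i=\lceil k_1r_i/\bar r\rceil,$$
where $\bar r$ is the mean of the $r_i$. Then make $n_i$ further comparisons with fresh target responses, obtaining the mean verdict $\tilde b_i$. The total number of comparisons is at most $kN$.

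With $\beta$ equal to three times the nominal gap, output $\hat\theta=N^{-1}\sum_i(A_i-\beta\tilde b_i)$.

Condition on the problems, the graded responses and the first stage. The $\tilde b_i$ are then independent, with means $b_i$ and variances $(1-b_i^2)/n_i$. Since $\mathbb Eb=0$ and $\mathbb E[Ab]=\Delta$, the estimator is unbiased and
$$N\operatorname{Var}\hat\theta\le\sigma^2-2\beta\Delta+\beta^2\Big\{\mathbb Eb^2+\frac1{k_1}\Big(\mathbb Er\cdot\mathbb E\frac{1-b^2}{r}+\frac1N\Big)\Big\}.\tag{A.6}$$

Let $y=\mathbb E\sqrt{1-b^2}$. We have
$$\mathbb E\Big|\sqrt{1-\hat b^2}-\sqrt{1-b^2}\Big|\le\mathbb E\sqrt{2|\hat b-b|}\le\sqrt2\,\eta^2.$$
Together with $r\ge\eta$, this shows that both $\mathbb Er$ and $\mathbb E[(1-b^2)/r]$ are at most $y+3\eta$. As $N\to\infty$, the braces in (A.6) are thus at most $\mathbb Eb^2+y^2/k+o(1/k)$, uniformly over instances.

**Step 5: Arbitrary Judges.** In a round robin among $n$ responses, any $j$ of them have at least $\binom j2$ wins in total. The vector of win counts is therefore majorized by $(0,\dots,n-1)$ (Landau, 1953).

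Let $F$ be continuous and convex, and apply this majorization to $F$ of the mean verdicts. Taking expectations, using Jensen's inequality given each response, and letting $n\to\infty$ gives
$$\mathbb EF(b)\le\frac12\int_{-1}^1F(z)\,dz .$$
In particular, $\mathbb Eb^2\le1/3$.

For $0<\varepsilon\le1$, the function $F(z)=\sqrt{1+\varepsilon-z^2}+\varepsilon^{-3/2}z^2$ is convex on $[-1,1]$. Hence
$$y\le\frac\pi4+\sqrt\varepsilon+\varepsilon^{-3/2}\Big(\frac13-\mathbb Eb^2\Big).$$
Since $y\le1$, we also have $y^2\le\pi^2/16+2(y-\pi/4)_+$. Taking $\varepsilon=(2/k)^{2/3}$ yields
$$\mathbb Eb^2+\frac{y^2}{k}\le\frac13+\frac{\pi^2/16+2\sqrt\varepsilon}{k}.$$
Substitute this into (A.6) and let $\delta\downarrow0$. With $\beta=3\Delta$, the upper bound follows. ∎

### A.6 Proof of Theorem 4.9(b)

Here $\theta$, $\Delta$ and $\sigma^2=\theta(1-\theta)$ denote the nominal values. Implied constants depend only on $\theta$.

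**Step 1: The Lower Bound.** Use the Bernoulli instance with mean (A.4), for which $v_s=\mu_s(1-\mu_s)$. The second derivative of $\sqrt{p(1-p)}$ at $\theta$ is $-1/(4\sigma^3)$, and $|\mu_s-\theta|\le3\Delta$. By (A.5),
$$\frac1{k+1}\sum_s\sqrt{v_s}=\sigma-\frac{\kappa\Delta^2}{8\sigma^3}+O(\Delta^3).$$
Square this and apply Corollary 4.3.

**Step 2: The Protocol.** Put $D=A-\theta$ and $\lambda=1-2\theta$, so that $D^2=\sigma^2+\lambda D$. Define
$$\beta=\kappa\Delta,\qquad c=\frac{\kappa\lambda\Delta}{2\sigma^2},\qquad \zeta=\beta c+\frac{\lambda c^2}{2}.$$
Take $\Delta$ small enough that $|c|\le1/2$. These choices give
$$(\beta+cD)^2=\beta^2+c^2\sigma^2+2\zeta D.\tag{A.7}$$

On each problem, independently, run one of two rounds.

- *Main round, with probability $1-\Delta$.* Compare two target responses. Keep the winner with probability $(1+c)/2$ and the loser otherwise. Compare the kept response with $k-1$ fresh target responses, and grade it. With $\bar V$ the mean of its $k$ verdicts, set
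$$\psi=\frac{D-\beta\bar V-\zeta\bar V^2}{1+c\bar V}.$$

- *Calibration round, with probability $\Delta$.* Grade one response. Run the star on a separate set of responses, obtaining $\bar V'$. Set
$$\psi=D+\frac{(1-\Delta)\zeta}{\Delta}\,(\bar V')^2 .$$

Output $\theta+N^{-1}\sum_i\psi_i$. The calibration round is needed because $\mathbb E\bar V^2$ is unknown for an intransitive judge.

**Step 3: Unbiasedness.** In the main round, the law of $(A,V_1,\dots,V_k)$ has density $1+cV_1$ relative to its law under the star. By exchangeability of the verdicts under the star, $(A,\bar V)$ has density $1+c\bar V$.

Below, expectations of $D$ and $\bar V$ refer to the star. The main round has mean $\mathbb ED-\zeta\,\mathbb E\bar V^2$. The calibration round cancels the second term, so $\mathbb E\psi=\theta(P)-\theta$ in every instance.

**Step 4: Variance.** Let $P\in\mathcal P_\delta$, and put $w(X)=\mathbb E[\bar V^2\mid X]$. We have
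$$\mathbb ED=O(\delta),\qquad \mathbb E[D\bar V]=\Delta+O(\delta),\qquad \mathbb E[D^2\bar V]=\lambda\,\mathbb E[D\bar V].$$
Also $\beta,c=O(\Delta)$ and $\zeta=O(\Delta^2)$. Expanding the second moment of the main round gives
$$\mathbb E\frac{(D-\beta\bar V-\zeta\bar V^2)^2}{1+c\bar V}=\sigma^2-(2\beta+c\lambda)\Delta+\mathbb E\big[\{(\beta+cD)^2-2\zeta D\}\bar V^2\big]+O(\Delta^3+\delta).$$
By (A.7), the last expectation equals $(\beta^2+c^2\sigma^2)\,\mathbb Ew(X)$.

In the calibration round, $D$ and $\bar V'$ are independent given $X$. Its second moment, multiplied by its probability, is
$$\Delta\sigma^2+2\zeta\,\mathbb E[Dw(X)]+O(\Delta^3+\delta).$$
Combining the two rounds and using (A.7) again,
$$\mathbb E\psi^2=\sigma^2-(2\beta+c\lambda)\Delta+\mathbb E\big[(\beta+cD)^2w(X)\big]+O(\Delta^3+\delta).$$
Proposition 3.2 gives $w(X)\le1/\kappa$. The remaining expectation is therefore at most $(\beta^2+c^2\sigma^2)/\kappa+O(\delta)$.

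Finally, $\lambda^2+4\sigma^2=1$ implies
$$(2\beta+c\lambda)\Delta=\frac{\kappa\Delta^2}{2\sigma^2},\qquad \frac{\beta^2+c^2\sigma^2}{\kappa}=\frac{\kappa\Delta^2}{4\sigma^2}.$$
Letting $\delta\downarrow0$ completes the proof. ∎

### A.7 Protocols That Read the Texts

The minimax lower bounds also hold for protocols that read the texts, provided the number of responses drawn is bounded for each $N$.

Fix $N$ and one of the submodels above. Attach i.i.d. copies of $(U,A)$ to $J$ arbitrary strings. On every problem, let every model output one of these strings uniformly at random.

As $J\to\infty$, the mean, variance and gap of this random instance converge almost surely to those of the original instance. The probability that any string is drawn twice tends to zero. Without repeats, the strings are independent of the merits and scores, so they act only as private randomness for the protocol.

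Clipping the estimator to $[\theta-\delta,\theta+\delta]$ bounds the loss and does not increase its risk on $\mathcal P_\delta$. The Bayes risk bounds from (A.1) hold for all randomized protocols, so they carry over as $J\to\infty$. ∎
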